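# FedAdamom-C: Conserved Adaptive Momentum for Convergence at Every Second-Moment Decay in Federated Optimization

Claude

*Autonomous unpublished manuscript*

**Abstract.** The federated optimizer FedAdamom gives every parameter its own momentum coefficient, computed from the client updates. Its stated convergence bound grows like $1/(1-\beta_{1,\max})$ and requires bounded heterogeneity. We show that, for every fixed second-moment decay $\beta_2$, the method can diverge. We then keep its coefficients and change one line of the server update. The corrected method, FedAdamom-C, converges at the SGD rate for every $\beta_2\in[0,1)$. No term of the bound depends on $\beta_{1,\max}$ or on the dimension, and gradients may be unbounded. With control variates, the rate is $\mathcal O(1/\sqrt{sKT})$ under arbitrary heterogeneity. The main tool is a deterministic variation inequality for the momentum buffer. We also prove that the FedAdamom rule is critical: any higher power of it loses the SGD rate.

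## A. Problem Setup and Overview

### A.1. Assumptions

We minimize $f=\frac1n\sum_{i=1}^nF_i$ on $\mathbb R^d$, with $n\ge2$ clients.

**Assumption 1.** Each $F_i$ is $L$-smooth, and $f(x_0)-\inf f\le\Theta$.

**Assumption 2.** Given the past, each stochastic gradient is unbiased and has variance at most $\sigma_l^2$. Clients sample independently. The cohort $\mathcal S_t$ is a uniform subset of $s$ clients, independent of the past and of the gradient noise.

**Assumption 3** (not used in Theorem 3). For all $x$, $\frac1n\sum_i\|\nabla F_i(x)-\nabla f(x)\|^2\le\sigma_g^2$.

### A.2. Algorithms

A client $i\in\mathcal S_t$ starts from $x^i_{t,0}=x_t$ and takes $K$ steps
$$x^i_{t,k+1}=x^i_{t,k}-\eta_l\,(g^i_{t,k}-c^i_t+c_t),\qquad c_t=\tfrac1n\textstyle\sum_ic_t^i,$$
where $g^i_{t,k}$ is a stochastic gradient of $F_i$ at $x^i_{t,k}$. We consider two kinds of clients.

- *Plain clients*, as in Hou et al. [1], have $c_t^i=0$.
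- *Controlled clients*, as in SCAFFOLD [5], set $c^i_{t+1}=\frac1K\sum_kg^i_{t,k}$ if $i\in\mathcal S_t$ and $c^i_{t+1}=c^i_t$ otherwise. Each $c_0^i$ is a mean of $K$ stochastic gradients at $x_0$.

The server receives $\Delta_t=\frac1s\sum_{i\in\mathcal S_t}(x^i_{t,K}-x_t)$ and has learning rate $\eta$. The momentum coefficients are scale invariant, so we work with $g_t=-\Delta_t/(\eta_lK)$ and $\gamma=\eta\eta_lK$. Vector operations are coordinate-wise, and all buffers are zero at negative times.

Write $a_t=1-\beta_{1,t}$. FedAdamom [1] uses the adaptive inertia rule of [2]:
$$v_t=\beta_2v_{t-1}+(1-\beta_2)g_t^2,\qquad \bar v_t=\frac1d\sum_jv_{t,j},\qquad a_t=\operatorname{clip}(v_t/\bar v_t,\ \epsilon,\ 1).\tag{1}$$
We set $a_t=1$ if $\bar v_t=0$. The published update is
$$m_t=(1-a_t)m_{t-1}+a_tg_t,\qquad x_{t+1}=x_t-\gamma m_t.\tag{2}$$
**FedAdamom-C** instead stores the part $p_t$ of the received updates that has not yet been applied:
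$$m_t=a_t(p_{t-1}+g_t),\qquad p_t=p_{t-1}+g_t-m_t,\qquad x_{t+1}=x_t-\gamma m_t.\tag{3}$$
The two updates use the same memory and communication. They coincide when the vector $a_t$ is constant in time.

Our analysis of (3) covers any coefficients that are known by the end of round $t$ and satisfy
$$\min\{1,\ \beta_0v_{t,j}/\bar v_t\}\le a_{t,j}\le1\tag{4}$$
for some $\beta_0\in(0,1]$. Rule (1) satisfies (4) with $\beta_0=1$ for every $\epsilon\in[0,1]$. The rule of [2] has $\beta_0=0.1$ by default.

### A.3. Main Results

Throughout, we write
$$\theta=1-\beta_2,\qquad\lambda=\gamma L,\qquad h=\eta_lKL,\qquad\nu=\frac{\sigma_l^2}{K},\qquad\chi=\frac{n-s}{s(n-1)},\qquad\sigma^2=\frac\nu s+\chi\sigma_g^2.$$
Let $\nabla_t=\nabla f(x_t)$ and $G=\frac1T\sum_{t<T}\mathbb E\|\nabla_t\|^2$. Theorem 6 in the supplement of [1] asserts that update (2) satisfies
$$G=\mathcal O\left(\frac{L\Theta}{\sqrt{sKT}}+\frac{\beta_{1,\max}}{1-\beta_{1,\max}}\left(\frac{\nu+\sigma_g^2}{T}+\frac{n-s}{n-1}\,\frac{\sigma_l^2+\sigma_g^2}{\sqrt{sKT}}\right)\right).\tag{5}$$
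In our bounds for (3), the momentum enters only through
$$\kappa=\frac1{\beta_0}\min\left\{\frac1\theta,\ 32\Big(4+\log\frac1\theta\Big)\right\}\ge1.\tag{6}$$
At the defaults $\epsilon=10^{-3}$ and $\beta_2=0.05$ of [1], the momentum factor in (5) can be $999$, whereas $\kappa<1.06$.

Table 1. Bounds on $G$, up to universal constants. The second row is for unbiased updates of variance $\sigma^2$. The second and fourth rows omit client drift.

| Method | Momentum | Bound | Assumption 3 |
|---|---|---|---|
| FedAdamom [1] | adaptive, $\epsilon>0$ | (5), refuted by Theorem 1 | needed |
| Error feedback [3], applied to (3) | adaptive, $\epsilon>0$ | $\sqrt{\frac{L\Theta\sigma^2}{T}}+\frac{L\Theta}{\epsilon T}$ | needed |
| SCAFFOLD-M [4] | one tuned scalar | $\sqrt{\frac{L\Theta\sigma_l^2}{sKT}}+\frac{L\Theta}{T}\big(1+\frac{n^{2/3}}s\big)$ | not needed |
| **Theorem 2 (ours)** | adaptive, $\epsilon\ge0$ | $\sqrt{\frac{\kappa L\Theta\sigma^2}{T}}+\frac{\kappa L\Theta}{T}$ | needed |
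| **Theorem 3 (ours)** | adaptive, $\epsilon\ge0$ | $\sqrt{\frac{\kappa L\Theta\sigma_l^2}{sKT}}+\frac{\kappa L\Theta}{T}\big(1+\frac{n^{2/3}}s\big)$ | not needed |

Theorems 2 and 3 concern the corrected update. By Theorem 1, some change is unavoidable when $\beta_2$ is fixed. Theorem 4 shows what remains true of the published update: it reaches an error floor of order $\sigma^2$, uniformly in $\epsilon$ and $d$. Theorem 5 gives the exact rate in $T$ for higher powers of the rule.

The gain over earlier work lies in the dependence on the momentum. In $T,s,K,n$, Theorem 3 matches SCAFFOLD-M and does not exceed it. Its leading term cannot be improved for fixed $\kappa$, since reaching $\mathbb E\|\nabla f\|\le\delta$ for small $\delta$ takes $\Omega(L\Theta\sigma_l^2\delta^{-4})$ stochastic gradients in the worst case [13]. We do not claim that the factor $n^{2/3}$ or the logarithm in (6) is optimal.

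### A.4. Earlier Work

Xie et al. [2] introduced parameter-wise momentum. They state a bound of order $(1-\beta_{1,\max})^{-2}T^{-1/2}$ under bounded gradients. For adaptive learning rates, Reddi et al. [9] showed that rare large gradients make Adam fail, and ADOPT [10] modifies Adam so that it converges for every $\beta_2$. Our counterexample borrows the rare-gradient idea of [9].

The form of (3) is known. It is error feedback [3, 7] with a diagonal compressor, and for scalar $a_t$ it is the iterate-averaging form of the heavy ball method [6]. Error-feedback analyses bound the size of $p_t$, using a uniform contraction [3] or an absolute error bound [8]. Neither is available here when $\epsilon=0$. Our new step is to bound the *variation* of $p_t$ instead, and to build the virtual iterate from its recent increments.

The logarithmic sum in Lemma 1 is standard in the analysis of AdaGrad-type methods [12]. Our treatment of client drift and stale control variates follows [5, 11].

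## B. Momentum Dynamics

### B.1. Divergence of the Published Update

Under (2), $m_t=\sum_{k\le t}q_{k,t}g_k$ with $q_{k,t}=a_k\prod_{i=k+1}^t(1-a_i)$. The proof of (5) takes expectations as though these weights were deterministic scalars. In fact they depend on $g_k$, and the resulting bias does not shrink with the step size.

**Theorem 1.** *Let $\beta_2\in[0,1)$, $\epsilon\in[0,\frac12]$, $s=K=1$ and $L,\sigma_l>0$. There is a convex problem on $\mathbb R^2$ satisfying Assumptions 1–3, with identical plain clients and bounded i.i.d. additive noise, with the following property. Under (1)–(2), $f(x_t)\to\infty$ almost surely for every $\gamma>0$, and*
$$\liminf_{T\to\infty}\ \inf_{\gamma>0}\ G\ \ge\ c(\beta_2)\,\sigma_l^2>0.$$

### B.2. Proof of Theorem 1

*Proof.* By rescaling, we may take $\sigma_l^2=2$. Put
$$J=(1+\theta/16)\,\theta^{-1/2},\qquad\mu=\pi J\theta/32,\qquad\bar u=\pi J+\mu.$$
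Here $\pi\in(0,1)$ depends only on $\theta$ and is small enough that
$$J-\bar u\ge\theta^{-1/2},\qquad\bar u^2\le\theta/8,\qquad(1-\pi)(1-8\pi J^2/\theta)\ge\tfrac12.$$
Start at the origin, and let $f(x)=\varphi(x_1)$ with $\varphi'(u)=\operatorname{clip}(\mu+Lu,0,\mu)$. The noise is $(J(\pi-B_t),\zeta_t)$, with independent $B_t\sim\mathrm{Bernoulli}(\pi)$ and uniform signs $\zeta_t$. Its variance is at most $1+\pi J^2\le2$. Extend $(B_t)$ to an i.i.d. sequence indexed by $\mathbb Z$.

At all times,
$$g_{t,1}\le\bar u-JB_t,\qquad g_{t,1}^2\le\bar u^2+J^2B_t,\qquad m_{t,1}\le\bar u,\qquad v_{t,2}=1-\beta_2^{t+1}.$$
If $B_t=1$, then $v_{t,1}\ge1\ge v_{t,2}$. Hence $a_{t,1}=1$ and $m_{t,1}\le\bar u-J$.

We next show that part of an isolated spike is applied again in the following round. Define
$$Z_t=\theta J^2\sum_{k\ge0}\beta_2^kB_{t-1-k},\qquad I_t=\mathbf 1\{B_t=1,\ B_{t+1}=0,\ Z_t\le\theta/8\}.$$
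Since $\mathbb EZ_t=\pi J^2$, independence and Markov's inequality give $\mathbb EI_t\ge\pi/2$. If $I_t=1$, then
$$v_{t+1,1}\le\bar u^2+\beta_2\theta J^2+Z_t\le\frac\theta8+\Big(1-\frac{3\theta}4\Big)+\frac\theta8=1-\frac\theta2.$$
After a deterministic time we also have $v_{t+1,2}\ge1-\theta/4$. From then on, $I_t=1$ implies
$$1-a_{t+1,1}=\min\left\{1-\epsilon,\ \frac{v_{t+1,2}-v_{t+1,1}}{v_{t+1,2}+v_{t+1,1}}\right\}\ge\frac\theta8.$$
Therefore, for all $t\ge t_0(\theta)$,
$$m_{t,1}\le\bar u-JB_t-\frac{\theta J}8I_{t-1}.$$
The right side is stationary and ergodic, and it does not depend on $\gamma$. Its mean is at most $\mu-\pi J\theta/16=-\mu$.

By the ergodic theorem, $x_{t,1}\ge\gamma Y_t$ for a process $Y_t$ that does not depend on $\gamma$ and satisfies $\lim Y_t/t\ge\mu$ almost surely. Thus $f(x_t)\to\infty$. Also $\mathbb E\|\nabla_t\|^2\ge\mu^2\,\mathbb P(Y_t\ge0)$, and this lower bound tends to $\mu^2$. □

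## C. Convergence Analysis

All time sums run over $0\le t<T$, and $\mathbb E_t$ conditions on the history before round $t$. Set
$$G_t=\mathbb E\|\nabla_t\|^2,\qquad M_t=\mathbb E\|g_t\|^2,\qquad N_t=\mathbb E\|g_t-\nabla_t\|^2.$$
For these and later second moments, dropping the subscript denotes the time average. All of them are finite, by induction on $t$. The letters $c,C$ denote positive universal constants.

**Lemma 1.** *Let $\phi(u)=u|u|$. For any vectors $g_0,\dots,g_{T-1}$ and any coefficients satisfying (4), the buffer in (3) obeys*
$$\sum_t\sum_{j=1}^d\big|\phi(p_{t,j})-\phi(p_{t-1,j})\big|\le\kappa\sum_t\|g_t\|^2.\tag{7}$$

*Proof.* Fix a coordinate and omit $j$. Let $V_t=|\phi(p_t)-\phi(p_{t-1})|$ and
$$u_t=\begin{cases}(p_t^2-p_{t-1}^2)_+&\text{if }p_tp_{t-1}\ge0,\\ p_t^2&\text{otherwise.}\end{cases}$$
In both cases $V_t=2u_t-(p_t^2-p_{t-1}^2)$, so
$$\sum_tV_t\le2\sum_tu_t.\tag{8}$$

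*Step 1: one round.* Call $t$ *outward* if $u_t>0$. Put $b=1-a_t$, so that $p_t=b(p_{t-1}+g_t)$. At an outward time $g_t\ne0$ and $a_t<1$, hence $a_t\ge\beta_0v_t/\bar v_t>0$. We claim that at such a time
$$u_t\le2|p_t||g_t|,\qquad a_t|p_t|\le|g_t|,\qquad u_t\le\frac{b^2g_t^2}{1-b^2}\le\frac{g_t^2}{2a_t}.\tag{9}$$
The last inequality holds because $1-b^2=a_t(1+b)$ and $b^2/(1+b)\le\frac12$.

If the sign of $p$ changes, then $|p_t|\le b|g_t|$, which gives the other three inequalities. Otherwise $|p_{t-1}|<|p_t|\le b(|p_{t-1}|+|g_t|)$, which gives the first two. The third then follows by maximizing $b^2(p+g_t)^2-p^2$ over $p\in\mathbb R$.

Since $v_t\ge\theta g_t^2$, (9) gives $u_t\le\bar v_t/(2\beta_0\theta)$. Also $\sum_td\,\bar v_t\le\sum_t\|g_t\|^2$. Summing (8) over the coordinates proves (7) with the constant $1/(\beta_0\theta)$.

*Step 2: one block.* Divide time into consecutive blocks of length $H=\lceil1/(2\theta)\rceil$, the last possibly shorter. Then
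$$H\le1/\theta,\qquad\beta_2^{H-1}\ge\tfrac12,\qquad\beta_2^H\le e^{-1/2}.$$
For a block $\mathcal B$, define
$$U=U_{\mathcal B}=\frac2{\beta_0\theta}\max_{t\in\mathcal B}\bar v_t,\qquad S_t=\sum_{k\in\mathcal B,\ k\le t}g_k^2.$$
Within the block $v_t\ge\theta S_t/2$, so $1>a_t\ge S_t/U$ at every outward time. By (9), such a time satisfies
$$S_t<U,\qquad|p_t|\le\frac U{\sqrt{S_t}},\qquad u_t\le\frac{Ug_t^2}{2S_t}\le\frac U2.\tag{10}$$
We show that
$$\sum_{t\in\mathcal B}u_t\le\frac14\sum_{t\in\mathcal B}V_t+(4+\log H)\,U.\tag{11}$$
We may assume that the block contains an outward time. Let $P$ and $Q$ be the largest and smallest values of $|p_t|$ in the block.

If $P^2-Q^2>2UH$, then $\sum_{\mathcal B}V_t>2UH$, while $\sum_{\mathcal B}u_t\le UH/2$. So (11) holds.

Otherwise, let $S$ be the value of $S_t$ at the last outward time of the block. By (10),
$$P^2\le U^2/S+2UH\le3HU^2/S.$$
By (9) and Cauchy–Schwarz, the outward times with $S_t\le S/H^2$ contribute at most $2P\sqrt{S/H}\le2\sqrt3\,U$ to $\sum u_t$.

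Over the times with $S/H^2<S_t\le S$, we have $\sum g_t^2/S_t\le1+2\log H$. Indeed, the first term is at most $1$, and each later term is at most $\log(S_t/S_{t-1})$. By (10), these times contribute at most $(\frac12+\log H)U$. Since $2\sqrt3+\frac12<4$, (11) follows.

*Step 3: summing the blocks.* Combining (8) and (11) gives
$$\sum_tV_t\le4(4+\log H)\sum_{\mathcal B}U_{\mathcal B}.$$
The vector $g_k$ contributes at most $\theta\|g_k\|^2$ to $\max_{\mathcal B}d\,\bar v_t$ in its own block. In the $i$-th later block, it contributes at most $e^{-(i-1)/2}\theta\|g_k\|^2$. These weights sum to less than $4$, so
$$d\sum_{\mathcal B}U_{\mathcal B}\le\frac8{\beta_0}\sum_t\|g_t\|^2.$$
Summing over the coordinates proves (7) with the second constant in (6). □

**Lemma 2.** *Suppose that update (3) satisfies (7) along every trajectory, with some $\kappa\ge1$, and that $\lambda\le\frac12$. Then there are vectors $y_t,w_t$, determined before round $t$, with $y_0=x_0$ and*
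$$y_{t+1}=y_t-\gamma(g_t-w_t),\qquad L\|x_t-y_t\|=\|w_t\|,\qquad\sum_t\|w_t\|^2\le2\kappa\lambda\sum_t\|g_t\|^2.\tag{12}$$
*Moreover, with $b_t=\mathbb E_tg_t-\nabla_t$,*
$$G\le\frac{2\Theta}{\gamma T}+\frac4T\sum_t\mathbb E\|b_t\|^2+22\kappa\lambda M.\tag{13}$$

*Proof.* For real $u,u'$ we have $(u-u')^2\le2|\phi(u)-\phi(u')|$. By the triangle inequality and (7), every lag $k\ge1$ therefore satisfies
$$\sum_t\|p_t-p_{t-k}\|^2\le2k\kappa\sum_t\|g_t\|^2.\tag{14}$$
Define $r_t=(1-\lambda)r_{t-1}+p_t-p_{t-1}$, with $r_{-1}=0$. Unrolling the recursion gives
$$r_t=\sum_{k\ge1}\lambda(1-\lambda)^{k-1}(p_t-p_{t-k}).$$
The weights form a probability distribution on $k$ with mean $1/\lambda$. Jensen's inequality and (14) give $\sum_t\|r_t\|^2\le(2\kappa/\lambda)\sum_t\|g_t\|^2$.

Set $y_t=x_t-\gamma r_{t-1}$ and $w_t=\lambda r_{t-1}$. Since $m_t=g_t-(p_t-p_{t-1})$, all of (12) follows.

By (12), $\|\nabla f(y_t)-\nabla_t\|\le\|w_t\|$. Hence
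$$\begin{aligned}
\mathbb E_t\langle\nabla f(y_t),g_t-w_t\rangle
&\ge\|\nabla_t\|^2-\|\nabla_t\|(2\|w_t\|+\|b_t\|)-\|w_t\|(\|w_t\|+\|b_t\|)\\
&\ge\tfrac12\|\nabla_t\|^2-\tfrac92\|w_t\|^2-2\|b_t\|^2.
\end{aligned}$$
Smoothness along $y_t$, together with $\lambda\le\frac12$, now gives
$$\mathbb E_tf(y_{t+1})\le f(y_t)-\gamma\Big(\tfrac12\|\nabla_t\|^2-5\|w_t\|^2-2\|b_t\|^2-\lambda\,\mathbb E_t\|g_t\|^2\Big).$$
Sum over $t$, apply (12), and use $10\kappa+1\le11\kappa$ to obtain (13). □

For the next lemma, imagine that all $n$ clients run their local steps, independently of $\mathcal S_t$. Put $d_t^i=\nabla F_i(x_t)-c_t^i+c_t$, whose mean over $i$ is $\nabla_t$. Define
$$\Gamma_t=\frac1n\sum_i\mathbb E\|d^i_t-\nabla_t\|^2,\qquad D_t=\frac{L^2}{nK}\sum_i\sum_{k<K}\mathbb E\|x^i_{t,k}-x_t\|^2.$$

**Lemma 3.** *If $h\le\frac14$, then for either server update and either kind of client,*
$$\mathbb E\|b_t\|^2\le D_t\le4h^2(G_t+\Gamma_t+\nu),$$
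$$N_t\le3\Big(\chi\Gamma_t+D_t+\frac\nu s\Big),\qquad M_t\le3\Big(G_t+\chi\Gamma_t+D_t+\frac\nu s\Big).$$

*Proof.* Split each local direction into three parts: $d_t^i$, the drift $\nabla F_i(x^i_{t,k})-\nabla F_i(x_t)$, and the noise. The noise terms are martingale differences. Therefore $Z=L^2\max_{k<K}\mathbb E\|x^i_{t,k}-x_t\|^2$ satisfies
$$Z\le3h^2\big(\mathbb E\|d_t^i\|^2+Z+\nu\big).$$
Solving for $Z$ and averaging over $i$ gives the upper bound on $D_t$.

The same splitting writes $g_t$ as a sum of three averages. The first has conditional mean $\nabla_t$ and expected conditional variance $\chi\Gamma_t$, by sampling without replacement. The second has second moment at most $D_t$, by Jensen's inequality. The third has conditional mean zero and second moment at most $\nu/s$. The remaining claims follow. □

**Theorem 2.** *Let Assumptions 1–3 hold. Run FedAdamom-C with plain clients, any $\beta_2\in[0,1)$, and any coefficients satisfying (4). If $\kappa\gamma L\le\frac1{264}$ and $h\le\frac19$, then*
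$$G\le\frac{4\Theta}{\gamma T}+132\,\kappa\gamma L\sigma^2+34h^2(\sigma_g^2+\nu).\tag{15}$$
*In particular, $\gamma=\min\big\{\frac1{264\kappa L},\sqrt{\frac{\Theta}{\kappa L\sigma^2T}}\big\}$ and $\eta_l\le\frac1{9LK\sqrt T}$ give*
$$G=\mathcal O\left(\sqrt{\frac{\kappa L\Theta}{T}\Big(\frac{\sigma_l^2}{sK}+\frac{n-s}{n-1}\frac{\sigma_g^2}{s}\Big)}+\frac{\kappa L\Theta+\sigma_g^2+\sigma_l^2/K}{T}\right).$$

*Proof.* Here $\Gamma_t\le\sigma_g^2$. Lemmas 1–3 give
$$\begin{aligned}
G&\le\frac{2\Theta}{\gamma T}+4D+66\kappa\lambda\,(G+\sigma^2+D)\\
&\le\frac{2\Theta}{\gamma T}+\frac G4+66\kappa\lambda\sigma^2+17h^2(G+\sigma_g^2+\nu).
\end{aligned}$$
Since $17h^2\le\frac14$, rearranging proves (15). □

**Theorem 3.** *Let Assumptions 1 and 2 hold, with no bound on heterogeneity. Run FedAdamom-C with controlled clients, any $\beta_2\in[0,1)$, and any coefficients satisfying (4). There are universal constants $c,C$ such that, if*
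$$\kappa\gamma L\le c\min\{1,\ s/n^{2/3}\}\qquad\text{and}\qquad h^2\le\kappa\gamma L/s,$$
*then*
$$G\le\frac{4\Theta}{\gamma T}+\frac{C\kappa\gamma L\sigma_l^2}{sK}.\tag{16}$$
*The best admissible $\gamma$ gives*
$$G=\mathcal O\left(\sqrt{\frac{\kappa L\Theta\sigma_l^2}{sKT}}+\frac{\kappa L\Theta}{T}\Big(1+\frac{n^{2/3}}s\Big)\right).$$

The learning rates of [1], $\eta_l=1/(LK\sqrt T)$ and $\eta=\sqrt{sK}$, are admissible for all large $T$. With them, (16) reads
$$G=\mathcal O\big((L\Theta+\kappa\sigma_l^2)/\sqrt{sKT}\big).$$
This is the rate asserted in (5), with both $\beta_{1,\max}$ and $\sigma_g$ removed.

*Proof.* Put $q=s/n$, $\omega=\kappa\lambda$, $W_t=\mathbb E\|w_t\|^2$ and $X=G+(\Gamma+\nu)/s$. Note that $\chi\le1/s$. For small $c$, Lemmas 2 and 3 give
$$D\le4\omega X,\qquad M\le4X,\qquad W\le8\omega X,\qquad G\le\frac{2\Theta}{\gamma T}+104\,\omega X.\tag{17}$$

It remains to bound $\Gamma$. Let $\alpha_t^i=y_\tau$, where $\tau$ is the last round before $t$ in which client $i$ took part. If there is no such round, let $\alpha_t^i=x_0$. Define
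$$A_t=\frac{L^2}n\sum_i\mathbb E\|y_t-\alpha_t^i\|^2,\qquad E_t=\frac1n\sum_i\mathbb E\|c_t^i-\nabla F_i(\alpha_t^i)\|^2.$$
Since a variance is at most a second moment,
$$\Gamma_t\le\frac1n\sum_i\mathbb E\|\nabla F_i(x_t)-c_t^i\|^2\le3(W_t+A_t+E_t).\tag{18}$$

A refreshed control variate differs from $\nabla F_i(y_t)$ by the averaged noise, the averaged drift, and $\nabla F_i(x_t)-\nabla F_i(y_t)$. Thus
$$E_{t+1}\le(1-q)E_t+3q(\nu+D_t+W_t),\qquad E_0\le\nu.$$
Unrolling and averaging gives
$$E\le4\nu+3D+3W.\tag{19}$$

Next, let $u=y_t-\alpha_t^i$ and $\delta=y_{t+1}-y_t$. Then $y_{t+1}-\alpha^i_{t+1}=\mathbf 1_{i\notin\mathcal S_t}\,u+\delta$. Young's inequality gives
$$\begin{aligned}
\mathbb E_t\|y_{t+1}-\alpha_{t+1}^i\|^2
&=(1-q)\|u\|^2+\mathbb E_t\|\delta\|^2+2\langle u,\mathbb E_t\delta\rangle-2\,\mathbb E_t\big[\mathbf 1_{i\in\mathcal S_t}\langle u,\delta\rangle\big]\\
&\le\Big(1-\frac q2\Big)\|u\|^2+\frac4q\|\mathbb E_t\delta\|^2+5\,\mathbb E_t\|\delta\|^2.
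\end{aligned}$$
By (12), $\delta=-\gamma(g_t-w_t)$ and $\mathbb E_t\delta=-\gamma(\nabla_t+b_t-w_t)$. Since $A_0=0$, we obtain
$$A\le\frac{24\lambda^2}{q^2}(G+D+W)+\frac{20\lambda^2}q(M+W).\tag{20}$$

Set $\zeta=\lambda^2/(sq^2)$. Combining (17)–(20) gives
$$X\le C\Big((1+\zeta)G+\frac\nu s\Big)+C\Big(\omega+\omega\zeta+\frac{\lambda^2}{sq}\Big)X.$$
Because $\lambda\le\omega$, the step-size condition implies
$$\omega\le c,\qquad\omega\zeta\le\omega^3n^2/s^3\le c^3,\qquad\lambda^2/(sq)\le c^2.$$
For small $c$, the term in $X$ on the right can therefore be absorbed. Multiplying by $\omega$ gives $\omega X\le C(cG+\omega\nu/s)$, with $C$ independent of $c$. Substituting into the last inequality of (17) and absorbing $G$ proves (16). □

We now return to the published update.

**Theorem 4.** *Let Assumptions 1–3 hold. Run (1)–(2) with plain clients, any $\beta_2\in[0,1)$ and any $\epsilon\in(0,1]$. There are universal constants $c,C$ such that, if $\max\{\lambda,h^2\}\le c\,\epsilon\theta$, then*
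$$G\le C\left(\frac\Theta{\gamma T}+\frac{\sigma^2}\theta+\frac{h^2(\sigma_g^2+\nu)}{\epsilon\theta}\right).$$

For fixed $\beta_2$, the error that remains as $T\to\infty$ and $h\to0$ is thus $\mathcal O(\sigma^2)$, uniformly in $\epsilon$ and $d$. Theorem 1 shows that this order is attained when $s=K=1$ and $\epsilon\le\frac12$.

*Proof.* Let $e_t=m_{t-1}-\nabla_t$, which is known before round $t$, and let $\xi_t=g_t-\nabla_t$. Define
$$P_t=\mathbb E\|m_t\|^2,\qquad R_t=\mathbb E\sum_ja_{t,j}e_{t,j}^2,\qquad X=G+N.$$
Coordinate-wise, convexity gives $m_t^2\le(1-\epsilon)m_{t-1}^2+g_t^2$. Hence $P\le M/\epsilon\le2X/\epsilon$.

We have $m_t-\nabla_t=(1-a_t)e_t+a_t\xi_t$ and $\|\nabla_{t+1}-\nabla_t\|\le\lambda\|m_t\|$. Using convexity again,
$$\|e_{t+1}\|^2\le\|e_t\|^2-\sum_ja_{t,j}e_{t,j}^2+\|\xi_t\|^2+\lambda\big(4\|m_t\|^2+\|\nabla_t\|^2\big).$$
Since $\|e_0\|^2=\|\nabla_0\|^2\le2L\Theta$, summing gives
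$$R\le2L\Theta/T+N+9\lambda X/\epsilon.\tag{21}$$

Rule (1) implies $g_{t,j}^2/a_{t,j}\le g_{t,j}^2+\bar v_t/\theta$. So the time average of $\mathbb E\sum_jg_{t,j}^2/a_{t,j}$ is at most $2M/\theta$. Also, $m_t=\nabla_t+e_t+a_t(\xi_t-e_t)$, and therefore
$$\mathbb E\langle\nabla_t,m_t\rangle=G_t+\mathbb E\langle g_t,e_t\rangle-\mathbb E\langle b_t,e_t\rangle+\mathbb E\langle\nabla_t,a_t(\xi_t-e_t)\rangle.$$
Apply smoothness along $x_t$, and then Cauchy–Schwarz, weighted by $a_t$ for the term $\langle g_t,e_t\rangle$. This gives
$$G\le\frac\Theta{\gamma T}+\sqrt{2MR/\theta}+\sqrt{2D(P+G)}+\sqrt G\,(\sqrt N+\sqrt R)+\frac{\lambda P}2.$$
By Young's inequality and (21),
$$G\le\frac\Theta{\gamma T}+\frac X4+C\Big(\frac{L\Theta}{\theta T}+\frac N\theta+\frac D\epsilon+\frac{\lambda X}{\epsilon\theta}\Big).$$
For small $c$, we have $L/\theta\le1/\gamma$, and the terms in $X$ total at most $X/2$. Thus
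$$G\le C\Big(\frac\Theta{\gamma T}+\frac N\theta+\frac D\epsilon\Big).$$
Finally, insert $N\le3(\sigma^2+D)$ and $D\le4h^2(G+\sigma_g^2+\nu)$ from Lemma 3, and absorb $G$. □

## D. The Critical Momentum Rule

A higher power of the rule would give quiet coordinates even more inertia. Consider update (3) with
$$a_t=\min\{1,(v_t/\bar v_t)^r\},\qquad r>0.\tag{22}$$
For $r\le1$, condition (4) holds with $\beta_0=1$, so the rate is $T^{-1/2}$. The next theorem shows that the exponent $r=1$ used in [1, 2] is the largest one with this property.

**Theorem 5.** *Let $r\ge1$, and run (3) with rule (22).*

*(i) Theorems 2 and 3 hold with $\kappa=10\,T^{1-1/r}/\theta$. Hence tuned learning rates give $G=\mathcal O(T^{-1/(2r)})$.*

*(ii) Let $\beta_2=0$, $s=K=1$ and $\sigma_l>0$. For every $T$ and every $\gamma\le1/L$, some convex problem on $\mathbb R^2$ with identical plain clients satisfies Assumptions 1–3 and*
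$$G\ge c\min\big\{L\Theta,\ \sigma_l\sqrt{L\Theta}\;T^{-1/(2r)}\big\}.$$

*Proof.* (i) The convergence proofs use the coefficients only through (7), so it suffices to prove (7). Fix a coordinate and keep the notation of Lemma 1. Inequalities (8) and (9) still hold. Put $A=T^{1-1/r}\sum_t\bar v_t/\theta$ and $\Sigma=\sum_tu_t$.

At outward times with $v_t/\bar v_t\ge T^{-1/r}$, we have $a_t\ge T^{1/r-1}v_t/\bar v_t$. By (9), these times contribute at most $A/2$ to $\Sigma$.

At the other outward times, $g_t^2\le T^{-1/r}\bar v_t/\theta$. By Cauchy–Schwarz, the sum of $|g_t|$ over these times is at most $\sqrt A$. Also $p_t^2\le\Sigma$ for all $t$, because $p_t^2-p_{t-1}^2\le u_t$.

The first inequality in (9) now gives $\Sigma\le A/2+2\sqrt{A\Sigma}$, so $\Sigma\le5A$. Summing (8) over the coordinates proves (7) with the stated $\kappa$.

(ii) Start at the origin, and take $f(x)=\varphi(x_1)$ with $\varphi'(u)=-\mu+L(u-u_0)_+$. The initial gap is $\mu u_0+\mu^2/(2L)$. We use two instances.

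*First instance.* There is no noise, so the method is gradient descent. Take $u_0=\gamma T\mu$ and $\mu^2=\Theta/(\gamma T+\frac1{2L})$. Then $G=\mu^2$. If $\lambda T<8$, this is at least $L\Theta/9$ and we are done. Otherwise $T\ge8$ and
$$G\ge\Theta/(2\gamma T).\tag{23}$$

*Second instance.* Let $\lambda T\ge8$ and
$$\mu^2=\min\big\{\Theta/(\gamma T),\ \sigma_l^2T^{-1/r}/2\big\}.$$
The noise is a uniform sign times $\sigma_l$ in the second coordinate when $x_1<u_0$, and it is zero otherwise.

While $x_1<u_0$, the first coordinate increases deterministically, with the constant coefficient
$$a=\Big(\frac{2\mu^2}{\mu^2+\sigma_l^2}\Big)^r\in(0,1/T].$$
Define $u_0$ as the position this recursion reaches at time $\tau=\lfloor T/2\rfloor$. Then $u_0\le\gamma\mu T/2$, so the initial gap is at most $\gamma T\mu^2\le\Theta$. Moreover,
$$-p_{\tau-1,1}=\mu\sum_{k=1}^\tau(1-a)^k\ge\mu\tau/2.$$

At time $\tau$ the noise vanishes, so $a_{\tau,1}=1$ and the whole buffer is applied. Hence $x_{\tau+1,1}-u_0\ge\gamma\mu T/4$, and
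$$\varphi'(x_{\tau+1,1})\ge\lambda\mu T/4-\mu\ge\lambda\mu T/8.$$
From then on, the first coordinate stays at or to the right of the minimizer, and its gradient is multiplied by $1-\lambda$ in each round. At least $T/4$ iterates remain, so
$$G\ge\frac1T\Big(\frac{\lambda\mu T}8\Big)^2\frac{1-e^{-\lambda T/2}}{2\lambda}\ge\frac{\lambda T\mu^2}{256}\ge\frac1{512}\min\big\{L\Theta,\ \gamma L\sigma_l^2T^{1-1/r}\big\}.\tag{24}$$
If the minimum in (24) is $L\Theta$, we are done. Otherwise the larger of the bounds (23) and (24) is at least their geometric mean, which equals $\frac1{32}\sigma_l\sqrt{L\Theta}\,T^{-1/(2r)}$. □
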